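# Incentives in Bandit Learning with New Arms: A Short Proof for `Rand_UCB`

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the question of which users contribute to a platform that learns content quality from votes. Liu and Ho (2018) proposed `Rand_UCB`, which admits new content at random and displays admitted content by its upper confidence bound. Their main theorem says that users with good enough content contribute, while users with low quality content stop contributing after $\Theta(\log T)$ of the $T$ rounds.

We give a short proof of this theorem by comparing the indices of two arms and counting displays. The only probabilistic tools are the inequalities of Markov and Hoeffding, and we never need to predict how other users behave. We make explicit the conditions on the history that the original argument relies on, and show that they cannot be dropped. The same proof also covers some high quality users whose behavior was left open.

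## Introduction

A platform for user generated content has to display a contribution in order to learn its quality. When users value exposure, this exploration rewards poor contributions too. Liu and Ho (2018) counter the effect by admitting the contribution made at time $t$ only with probability $\min\{1,M/t\}$. Their Theorem 5 describes the resulting incentives.

The original proof has several stages. Bernstein's inequality shows that a good arm may stay among the best $K$. An argument that later low quality users stay out, followed by two Chernoff bounds, limits the number of competitors. Exposure is then estimated by appeal to the regret analysis of UCB1 and to a logarithmic lower bound on exploration, neither of which is derived for a growing set of arms.

In this paper, we replace these stages with one observation: *if one arm is displayed and another is not, the first has at least as large an index.* We apply it three times, to show that every arm is explored, that a good arm is displayed often, and that a poor arm is displayed rarely. A product formula replaces Bernstein's inequality. Each of the three estimates holds whatever the later users do, so none depends on another, and no result on bandits is imported.

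The statement itself needs some care. For a fixed user and $T\to\infty$, we obtain it with no further conditions. When the arrival time grows with $T$, the printed statement is false if it is required at every history. The original proof treats quality gaps as constants, restricts to the likely event that there are $O(\log T)$ arms, and does not condition on past votes. We also fix the gap, but we allow $o(T/\log T)$ arms and condition on the votes, excluding only an explicit unlikely event. We give a counterexample for each restriction.

## Related Work

The model, the algorithm and the theorem are due to Liu and Ho (2018), who build on the study of endogenous arms by Ghosh and Hummel (2013). We know of no other proof of the theorem. Later work considers regret when arms arrive exogenously (Ghalme et al. 2021; Zheng, Xu, and Yang 2026) or are replicated strategically (Shin, Lee, and Ok 2022). In contrast, our subject is the exposure of a single entrant.

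Our techniques have close precedents. Splitting the displays of a poor arm into overestimates and underestimates is the classical approach to UCB (Auer, Cesa-Bianchi, and Fischer 2002). Splitting at an intermediate level and drawing rewards in advance are textbook devices (Lattimore and Szepesvári 2020). For a fixed set of arms, Tracà, Rudin, and Yan (2021) show that UCB always pulls each arm logarithmically often, and our Lemma 1 is a version for a growing set. Kalvit and Zeevi (2020) show that UCB gives equally good arms comparable numbers of pulls. A one-sided form of this balance drives our Lemma 4.

## Setting

**Users and platform.** At the start of round $s=1,\dots,T$, the platform holds a pool $A(s)$ of arms, with $A(1)=\emptyset$. An arm $j$ that has received $n$ votes before round $s$ has index

$$I_j(s)=\frac{\text{number of positive votes of } j}{n}+\sqrt{\frac{\log s}{n}},$$

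with $I_j(s)=\infty$ if $n=0$. The platform displays the $K$ arms of highest index, or all arms if there are fewer than $K$. Ties may be broken in any way. Each displayed arm $j$ receives an independent Bernoulli vote whose mean is its quality $q_j$.

User $s$ then decides whether to contribute arm $s$. Its quality $q_s\in[0,1]$ is drawn independently from a distribution with CDF $F$, and contributing costs $c_s\in[\underline c,\overline c]$, where $\underline c>0$. `Rand_UCB` admits a contribution to $A(s+1)$ with probability $p_s=\min\{1,M/s\}$.

**Utility.** Fix a user $t$. We condition on the history $\mathcal H_t$ up to her decision, including all qualities and votes so far. Let $N$ be the number of times her arm is displayed if it is admitted, and let $V=\mathbb E[N]$. Abstaining gives utility zero, and contributing gives

$$U_t=p_tV-c_t .$$

Let $k_t$ be the rank of $q_t$ when added to $A(t)$. Let $q_{(K)}$ be the $K$-th highest quality in $A(t)$, or $-\infty$ if $|A(t)|<K$. Her arm has *high quality* if $k_t\le K$ and *low quality* otherwise. Ignoring ties in quality, as Liu and Ho do, these cases are $q_t>q_{(K)}$ and $q_t<q_{(K)}$.

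**Notation and tools.** Write $L=\log T$ and $S=S_{[t:T]}=\sum_{s=t+1}^Tp_s$. Comparison with an integral gives

$$\min\{1,M\}\log\frac{T+1}{t+1}\le S\le M\log\frac Tt. \tag{1}$$

Throughout, $T$ is large enough. The parameters $K,M,\underline c,\overline c$ and a gap $\Delta\in(0,1]$ are fixed, while $t$ and $\mathcal H_t$ may vary with $T$. A round $s>T/2$ is called *late*. There are at least $T/2$ late rounds, and each has $\sqrt{\log s}\ge0.95\sqrt L$.

We draw in advance the quality and admission coin of each later user, and a sequence of *fresh* votes for each arm, to be used in order after round $t$. Let $Z$ be the number of later coins that say "admit". Then $\mathbb E[Z]=S$, and at most $Z$ later arms enter the pool, whatever the users do.

Hoeffding's inequality (Hoeffding 1963) states that a sum of $m$ independent Bernoulli variables exceeds its mean by at least $x\ge0$ with probability at most $e^{-2x^2/m}$. The same bound holds for falling short. We also use the following fact.

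> **Counting.** An arm is displayed at most $x+1$ times while it has at most $x$ votes.

## A Warm-Up: Every Admitted Arm Is Explored

Our first estimate holds for every quality and uses nothing about the distribution of votes.

**Lemma 1.** *If $t\le\sqrt T$, then $V\ge L/6$.*

*Proof.* Suppose $N\le L/5$. In every late round, arm $t$ has index at least $0.95\sqrt5>2$. If it is not displayed, some displayed arm has index above $2$, and so has fewer than $L$ votes. There are at most $t+Z$ other arms, so counting gives

$$T/2\le L/5+(t+Z)(L+1).$$

This forces $Z\ge T/(3L)$. By Markov's inequality and (1), that event has probability at most $3ML^2/T\le1/6$. Hence $V\ge\frac56\cdot\frac L5$. □

## Incentive Properties of `Rand_UCB`

The value of $V$ depends on the strategies of later users, so we distinguish two notions. The first is the comparison of conditional expectations in Definition 4 of Liu and Ho (2018).

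**Definition 2.** Given the strategies of later users, contributing is *dominant* for user $t$ if $U_t>0$, and abstaining is dominant if $U_t<0$. An action is *uniformly dominant* if it is dominant for every choice of those strategies.

**Theorem 3** (Theorem 5 of Liu and Ho, with explicit conditions). *Let $a=M/(7\overline c)$ and $b=17M/(\underline c\Delta^2)$. For $T$ large enough, the following hold.*

- ***High quality.*** *Suppose $t=o(T)$, $q_t\ge q_{(K)}+\Delta$ and $|A(t)|=o(T/\log T)$. Contributing is uniformly dominant if*
$$S_{[t:T]}\,(1-F(q_t))<K-k_t+1 .$$
- ***Low quality.*** *Suppose each of the top $K$ arms $j$ of $A(t)$ satisfies*
$$\min\{q_j,\ I_j(t+1)\}\ge q_t+\Delta. \tag{2}$$
*For any strategies of later users, there is a threshold $f_t(T)\in[a\log T,\ b\log T]$ such that*
  - *if $t\le f_t(T)$, contributing is dominant, apart from a possible exact tie at $t=f_t(T)$;*
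  - *if $t>f_t(T)$, abstaining is dominant.*

  *The dominance is uniform for $t\le a\log T$, where (2) is not needed, and for $t\ge b\log T$.*

Note that $I_j(t+1)$ is determined by $\mathcal H_t$. We prove one exposure bound for each case and then deduce the theorem.

### A good arm is displayed often

**Lemma 4.** *Suppose $t=o(T)$, $q_t\ge q_{(K)}+\Delta$ and $|A(t)|=o(T/L)$. If $\beta:=1-F(q_t)\le1/2$, then*

$$V\ge\frac{4^{-\beta S}\,T}{9(1+450S)}.$$

*Proof.* Consider three events.

1. No later user has both an admitting coin and a quality above $q_t$.
2. $Z\le2S$.
3. For all $m\le T$, the first $m$ fresh votes of arm $t$ sum to at least $mq_t-\frac34\sqrt{mL}$, and those of every other arm $j$ sum to at most $mq_j+2\sqrt{mL}$.

The first has probability $\prod_{s>t}(1-\beta p_s)\ge4^{-\beta S}$, because $1-x\ge4^{-x}$ on $[0,1/2]$. Given the first, coin $s$ admits with probability $p_s(1-\beta)/(1-\beta p_s)\le p_s$. So the second has conditional probability at least $1/2$, by Markov's inequality. Given any qualities and coins, the third fails with probability at most $T\cdot T^{-9/8}+T^2\cdot T^{-8}=o(1)$, by Hoeffding's inequality. All three therefore hold with probability at least $4^{-\beta S}/3$. Assume they do.

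Take a late round $s$ in which arm $t$ is not displayed. One of the $K$ displayed arms, say $j$, is not among the best $K-1$ arms of $A(t)$. Suppose it has $n$ votes, of which $o_j$ were cast by round $t$. Unless $n=0$, both indices are finite and

$$q_t+\frac15\sqrt{\frac LN}\ \le\ I_t(s)\ \le\ I_j(s)\ \le\ q_j+\frac{o_j}n+3\sqrt{\frac Ln}. \tag{3}$$

If $j$ arrived after $t$, then $q_j\le q_t$ and $o_j=0$, so $n\le225N$. If $j\in A(t)$, then $q_j\le q_t-\Delta$. One of the last two terms is then at least $\Delta/2$, so $n\le2o_j/\Delta+36L/\Delta^2$. Both bounds also hold for $n=0$. Since $\sum_jo_j\le Kt$, counting gives

$$\frac T2\le N+2S(225N+1)+\frac{2Kt}\Delta+|A(t)|\Big(\frac{36L}{\Delta^2}+1\Big)=(1+450S)N+o(T).$$

Thus $N\ge T/(3(1+450S))$ on the three events. □

### A poor arm is displayed rarely

**Lemma 5.** *Under (2), $V\le16L/\Delta^2+Ct^{1-\Delta^2/2}$, where $C$ depends only on $K$ and $\Delta$.*

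*Proof.* Put $\epsilon=\Delta/2$, $y=q_t+\Delta\le1$ and $u=t+1$. Whenever arm $t$ is displayed, one of the top $K$ arms $j$ of $A(t)$ is not. Hence $I_t(s)\ge q_t+\epsilon$ or $I_j(s)<y-\epsilon$. We count the two kinds of display separately.

Suppose a display of the first kind occurs when arm $t$ has $n\ge4L/\epsilon^2$ votes. Their mean must be at least $q_t+\epsilon/2$, which has probability at most $e^{-n\epsilon^2/2}\le T^{-2}$. Each $n$ accounts for at most one display, so the first kind contributes at most $16L/\Delta^2+2$ to $V$.

For the second kind, fix $j$ and $s\ge u$. Suppose $j$ has $n=o+m$ votes, of which $m$ are fresh. By (2), the old votes sum to at least $yo-\sqrt{o\log u}$. If $I_j(s)<y-\epsilon$, all $n$ votes sum to less than $(y-\epsilon)n-\sqrt{n\log s}$. By Cauchy–Schwarz,

$$\sqrt{n\log s}\ge\sqrt{o\log u}+\sqrt{m\log(s/u)}.$$

The fresh votes must therefore sum to less than $ym-\epsilon n-\sqrt{m\log(s/u)}$. This is impossible for $m=0$. For $m\ge1$, since $q_j\ge y$, Hoeffding's inequality bounds its probability by $(u/s)^2e^{-2\epsilon^2n}$.

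An index below $1$ also requires $n>\log s\ge\log u$. Summing over $j$, $s$ and $n$, the second kind contributes at most

$$K\sum_{s\ge u}\frac{u^2}{s^2}\sum_{n>\log u}e^{-2\epsilon^2n}\ \le\ \frac{K(u+1)\,u^{-2\epsilon^2}}{1-e^{-2\epsilon^2}}=O\big(t^{1-\Delta^2/2}\big).\qquad\square$$

### Proof of Theorem 3

*High quality.* By hypothesis, $\beta S<K$. Since $T/t\to\infty$, (1) gives $S\to\infty$, so eventually $\beta\le1/2$. Lemma 4 and (1) yield

$$p_tV\ \ge\ \frac{\min\{1,M\}}{9\cdot4^K}\cdot\frac{T/t}{1+450M\log(T/t)}\ \longrightarrow\ \infty .$$

*Low quality.* If $t\le aL$, Lemma 1 gives $p_tV\ge\min\{L/6,\ 7\overline c/6\}>\overline c$. If $t\ge bL$, Lemma 5 gives $p_tV\le\frac{16}{17}\underline c+MCt^{-\Delta^2/2}<\underline c$. All three of these estimates hold for every choice of later strategies.

Finally, let $f_t(T)$ be the point of $[aL,bL]$ nearest to $MV/c_t$. If $t\le aL$, then $t\le f_t(T)$ and $U_t>0$. If $t>aL$, then $p_t=M/t$, so $U_t$ has the sign of $MV/c_t-t$. This is also the sign of $f_t(T)-t$: that is immediate for $t<bL$, and for $t\ge bL$ both are negative. □

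## Are the Conditions Restrictive?

The proof is now complete. We turn to the conditions in the statement, with proofs in the supplementary materials. The bound on $|A(t)|$ is automatic when $t=o(T/\log T)$. This includes the range $t=O(T^\theta)$, $\theta<1$, in which Liu and Ho carry out their calculation. In general, both conditions on the history are rarely violated.

**Lemma 6.** *For any strategies, the following hold over the random history.*

- *$\Pr[|A(t)|\ge\sqrt T]\le M(1+L)/\sqrt T$.*
- *With probability at least $1-M(1+\log t)/(2\Delta^2t^2)$, every $j\in A(t)$ has $I_j(t+1)\ge q_j-\Delta$.*

On the second event, (2) holds whenever $q_{(K)}-q_t\ge2\Delta$. So it suffices to take $\Delta$ to be half of the quality gap. If users observe only qualities, so that past votes are averaged out, the index part of (2) is not needed at all.

Some restrictions of this kind are unavoidable, whatever the proof.

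**Lemma 7.** *Theorem 3 becomes false under any one of the following changes:*

1. *weakening $q_t\ge q_{(K)}+\Delta$ to $q_t>q_{(K)}$;*
2. *removing the bound on $|A(t)|$;*
3. *removing $I_j(t+1)$ from (2);*
4. *requiring one threshold $f_t(T)$ to serve for all strategies of later users.*

## Discussions

**The gray region.** Liu and Ho leave open the behavior of high quality users who fail the condition $\beta S<K-k_t+1$. For $t=o(T)$, that condition forces $\beta\to0$. Lemma 4 shows that it can be replaced by

$$1-F(q_t)\le\min\{1/2,\ 1/(2M)\}.$$

Indeed, (1) then gives $4^{-\beta S}\ge(t/T)^{\log2}$, and $p_tV\to\infty$ because $\log2<1$. A fixed upper quantile of $F$ is therefore good enough.

**Small gaps.** Suppose the old votes of each $j\in A(t)$ sum to at most $o_jq_j+2\sqrt{o_jL}$. By Hoeffding's inequality, this fails with probability at most $T^{-6}$. The right side of (3) may then be replaced by $q_j+5\sqrt{L/n}$. For $j\in A(t)$, this gives both $n\le25L/\Delta^2$ and $n\le625N$.

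By the first bound, the high quality case allows $\Delta$ to shrink as long as $|A(t)|L/\Delta^2=o(T)$. By the second, $N=\Omega(T/(1+S+|A(t)|))$ on the three events, so no gap is needed when $t\,|A(t)|=o(T)$.

## Conclusion

We have derived the incentive theorem for `Rand_UCB` from three comparisons of indices, each valid under arbitrary behavior by later users. The argument gives explicit constants, makes no regularity assumption on $F$, and covers part of the gray region. The behavior of the remaining high quality users is still open.

## Supplementary materials

### Proof of Lemma 6

Draw all coins and vote sequences before round $1$. We have $\mathbb E|A(t)|\le\sum_{j<t}p_j\le M(1+\log t)$, so Markov's inequality gives the first claim.

Let $\bar v_{j,n}$ be the mean of the first $n$ votes of arm $j$. For $\delta>0$, Hoeffding's inequality gives

$$\Pr\Big[\exists n:\ \bar v_{j,n}+\sqrt{\tfrac{\log s}n}<q_j-\delta\Big]\le\sum_{n\ge1}\frac{e^{-2\delta^2n}}{s^2}\le\frac1{2\delta^2s^2}. \tag{4}$$

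This event is independent of coin $j$. Take $s=t+1$ and $\delta=\Delta$, multiply by $p_j$, and sum over $j<t$ to obtain the second claim. □

If users observe only qualities, the vote sequences are independent of the pool given the qualities. Then (4), with $\delta=\Delta/2$, bounds the expected number of displays of the second kind in Lemma 5 by $2K/(\Delta^2t)$, with no condition on indices.

### Proof of Lemma 7

Let $K=1$ and let $F$ be uniform on $[0,1]$. Later users abstain unless we say otherwise. In the first two examples $q_t=1$ and $t=\lceil T/\sqrt L\rceil$, so $t=o(T)$ and $S(1-F(q_t))=0$.

(1) Let the pool contain $\lceil L\rceil$ arms with qualities in $(1-T^{-3},1)$ and only positive votes. With probability at least $1-T^{-2}$, all future votes are positive too. The platform then always displays an arm with the fewest votes, so $N\le T/L+1$. Hence $V\le T/L+2$ and $p_tV\to0$. The high quality user abstains.

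(2) Let the pool contain $t-1$ arms of quality at most $1/2$. In every later round, one of them has at most $T/(t-1)=O(\sqrt L)$ votes, and hence an index above $2$. Arm $t$ is therefore displayed only while it has fewer than $L$ votes. So $V\le L+1$, and again she abstains.

(3) Let $t=\lceil\sqrt T\rceil$ and $q_t=1/2$. Let the pool consist of one arm of quality $3/4$ whose $t-1$ votes are all negative. Its index stays below $1/4$ until it is displayed again. By (4), the index of arm $t$ stays at least $1/4$ throughout, with probability at least $1-8/t$. Hence $V\ge T/2$ and $p_tV\to\infty$. The low quality user contributes, although $t/\log T\to\infty$.

(4) Let $M=6$, $c_t=40$, $t=\lceil L\rceil$ and $q_t=0$. Let the pool consist of one arm of quality $1/10$ with only positive votes, so that condition (2) holds with $\Delta=1/10$.

First suppose that later users abstain. If $N\le10L$, then in every late round arm $t$ has index above $0.3$, and the other arm has at least $T/3$ fresh votes. By Hoeffding's inequality, with probability $1-o(1)$ that arm's index is below $0.3$ whenever it has so many votes. Arm $t$ would then be displayed in every late round, contradicting $N\le10L$. Thus $V\ge9L$ and $p_tV>50>c_t$.

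Now suppose that all later users contribute. Each round $r>t$ admits an arm of quality at least $2/3$ with probability $2/r$. The expected number of rounds before such an arm is in the pool is at most

$$\sum_{s\ge t}\ \prod_{r=t+1}^s\Big(1-\frac2r\Big)=\sum_{s\ge t}\frac{t(t-1)}{s(s-1)}=t.$$

By (4), the first such arm has index below $1/2$ in $O(1)$ rounds in expectation. Arm $t$ has index at least $1/2$ only while it has at most $4L$ votes. Thus $V\le t+4L+O(1)\le6t$ and $p_tV\le36<c_t$. Neither action is uniformly dominant. □
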